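# PARETO SETS FOR WHICH EVERY PARTLY DOMINATING REFERENCE POINT YIELDS EFFICIENT COMPROMISE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a Pareto set in the naturally ordered space $\mathbb R^n$ *reliable* for a norm if distance scalarization gives Pareto optimal solutions for every partly dominating reference point, whatever dominated outcomes are attainable. We determine all finite reliable sets, for any number of criteria and any smooth, strictly convex, symmetric norm, in particular for $\ell_p$ with $1<p<\infty$. They are exactly the sets whose Delaunay cells are translates of flag matroid polytopes. For finite sets, reliability for one such norm therefore forces all of them to select the same solutions, and it can be tested in polynomial time from a list of rational points. A Pareto set of 0-1 vectors is reliable for these norms if and only if it is the set of bases of a matroid. We also characterize the compact Pareto sets which are reliable for all weights and, for convex problems, those which are reliable for one smooth, strictly convex, monotone norm.

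## 1. Introduction.

In a reference point method the decision-maker names a target $y$ in the criteria space and is offered a solution of

$$\|x-y\|\to\min,\qquad x\in X, \tag{1}$$

where $X$ is the attainable set. If the norm is strictly monotone and $y$ dominates all of $X$, this solution is nondominated (cf. Yu (1973), Zeleny (1973), Rolewicz (1975), Jahn (1984)). For other targets it may be dominated. One can then replace the distance by an achievement function (Wierzbicki (1986)), or test efficiency in the problem at hand (Lin (2005)).

Skulimowski (1987) kept the distance and studied *partly dominating* reference points, those which dominate at least one Pareto point. He showed that in convex bicriteria problems all of them may be used. For more criteria his sufficient condition needs a smaller class, the *strictly dominating* points, and the auxiliary constraint $y\le x$. He left open the description of the usable reference points and the removal of this constraint in dimensions above two.

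We ask for which Pareto sets, in any dimension, every partly dominating point can be used in (1) with no auxiliary constraint. Since the dominated part of $X$ is seldom known, we require the guarantee to be independent of it, and call such Pareto sets reliable.

The main result, Theorem 3.1, answers this question for finite Pareto sets and smooth, strictly convex, symmetric norms. Such a set is reliable exactly when any two of its Delaunay neighbours differ by the transfer of an amount from one criterion to one other. No convexity, integrality or linear relation between the criteria is assumed. It follows that if the $\ell_p$ compromise solutions are always efficient for one $p\in(1,\infty)$, then they are the same for all such $p$. Section 4 treats compact Pareto sets and convex problems, and explains why two criteria are exceptional.

The closest earlier results concern majorization. Base polytopes of submodular functions and their integer analogues have least majorized elements (cf. Dutta and Ray (1989), Tamir (1995), Frank and Murota (2018)). Schoot Uiterkamp (2022) proved a converse: among compact convex sets, and among bounded integer sets without holes, these are the only sets all of whose translates have a least majorized element. We deduce that property from efficiency for a single norm, and for arbitrary finite sets. The resulting class is strictly larger than the integer class just mentioned. We use the description of matroids and flag matroids by edge directions, due to Gelfand, Goresky, MacPherson and Serganova (1987) and to Gelfand and Serganova (cf. Borovik et al. (2003)).

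## 2. Basic definitions and properties.

We consider the problem

$$(F:U\to\mathbb R^n)\to\min(\Theta),\qquad \Theta=\mathbb R^n_+, \tag{2}$$

with attainable set $X=F(U)$ and set of $\Theta$-minimal points $P$. Throughout, $P$ is nonempty and compact, and $X$ is $\Theta$-complete, i.e.

$$P\subset X\subset P+\Theta. \tag{3}$$

We write $I=\{1,\dots,n\}$, $\mathbf 1=(1,\dots,1)$, $e_i$ for the unit vectors, and $S(u)=\{k:u_k\ne0\}$. The symbols $\le$, $\vee$, $\wedge$ and $|u|$ are understood coordinatewise.

**Definition 2.1** (Skulimowski (1987)). The elements of $PD:=P-\Theta$ are called *partly dominating*. A point $y$ is *strictly dominating* for $X$, written $y\in SD(X)$, if the set of minimal points of $X\cap(y+\Theta)$ equals $P\cap(y+\Theta)$.

The set $PD$ is closed. It is also connected, since any two translates of $-\Theta$ meet.

**Definition 2.2.** All norms below satisfy $\|u\|=\|\,|u|\,\|$. Such a norm is

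- *monotone* if $0\le u\le v$ and $u\ne v$ imply $\|u\|<\|v\|$;
- *regular* if it is strictly convex and differentiable outside $0$;
- *symmetric* if it is invariant under permutations of coordinates.

Weighted $\ell_p$ norms with $1<p<\infty$ are regular, and become symmetric after a change of units.

**Definition 2.3.** The set $P$ is *reliable* for a norm if, for every $y\in PD$, all points of $P+\Theta$ nearest to $y$ belong to $P$.

Equivalently, all solutions of (1) are Pareto optimal, for every $y\in PD$ and every $X$ satisfying (3).

Let $d(y)$ be the distance from $y$ to $P$, and $T(y)$ the set of points of $P$ nearest to $y$. If $P$ is finite, then

$$T(y')\subset T(y)\quad\text{for all } y' \text{ sufficiently close to } y. \tag{4}$$

Redundancy of the auxiliary constraint on $P$ is expressed by the condition

$$T(y)\subset y+\Theta\quad\text{for every } y\in PD. \tag{5}$$

**Proposition 2.1.** If $P$ is reliable for a monotone norm, then (5) holds.

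Proof: Suppose that $y\in PD$, $x\in T(y)$ and $x\not\ge y$. The point $z=x\vee y$ is dominated by $x$. Moreover $0\le z-y\le|x-y|$ and $z-y\neq|x-y|$. Hence $z$ is strictly nearer to $y$ than every point of $P$. q.e.d.

Thus, if (5) fails, one dominated alternative $z$ suffices to spoil the method for all reference points near $y$.

**Proposition 2.2.** For a regular norm put $\Phi=\|\cdot\|^2$ and $g=\nabla\Phi$. Then the norm is monotone, $g$ is a bijection of $\mathbb R^n$, and $g_k(u)$ has the sign of $u_k$. If the norm is also symmetric, then $g$ commutes with permutations, $g_i(u)-g_j(u)$ has the sign of $u_i-u_j$, and for $i\neq j$

$$\operatorname{sign}\big(\|u+t(e_j-e_i)\|-\|u\|\big)=\operatorname{sign}\big(t(t-u_i+u_j)\big). \tag{6}$$

Proof: The function $\Phi$ is differentiable, strictly convex and of quadratic growth. So $\Phi-\langle w,\cdot\rangle$ has exactly one critical point for each $w$, and $g$ is bijective. Since $\Phi$ is even and strictly convex in each coordinate, we obtain monotonicity and the sign of $g_k$.

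For a symmetric norm, $g$ commutes with permutations by the chain rule. The function $t\mapsto\Phi(u+t(e_j-e_i))$ is strictly convex and symmetric about $t=(u_i-u_j)/2$. This gives (6) and the sign of its derivative $g_j(u)-g_i(u)$ at $0$. q.e.d.

**Definition 2.4.** A *transfer* is a nonzero multiple of $e_i-e_j$, $i\ne j$. A finite set is *elementary* if the endpoints of every edge of its convex hull differ by a transfer. A *flag matroid polytope* is the convex hull of an elementary set of permutations of one vector.

By the Gelfand–Serganova theorem this agrees with the usual notion, with arbitrary real levels allowed (cf. Borovik et al. (2003), Thms. 1.11.1 and 6.3.1). We need only the definition given here.

By (6), two vectors which differ by a transfer and have the same symmetric regular norm are obtained from each other by interchanging two coordinates. The following proposition builds on this. It adapts the familiar fact that adjacent vertices of an inscribed polytope are mirror images (cf. Borovik et al. (2003), Manecke and Sanyal (2020)).

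**Proposition 2.3.** Let $V$ be an elementary set on which a symmetric regular norm is constant. Then:

a) all elements of $V$ are permutations of one vector;

b) for each $h\in\mathbb R^n$, the points of $V$ nearest to $h$ are exactly the maximizers of $\langle\cdot,h\rangle$ on $V$;

c) if a strictly increasing function $\varphi$ is applied to all coordinates, the resulting set $\varphi(V)$ is elementary.

Proof: By strict convexity, each point of $V$ is a vertex of $\operatorname{conv}V$. If $[u,u']$ is an edge, then $u'$ arises from $u$ by interchanging two coordinates $u_i>u_j$. The graph of a polytope is connected, which proves a).

Consider the three functions $\langle\cdot,h\rangle$, $-\|\cdot-h\|$ and $\langle\varphi(\cdot),h\rangle$ on $V$. The increment of each from $u$ to $u'$ has the sign of $h_j-h_i$; for the second function this follows from (6). A vertex which does not maximize the first function has a neighbour with a larger value, so it maximizes none of the three. The maximizers of the first are the vertices of a face. Its graph is connected, so the other two functions are constant on them. Hence all three functions have the same maximizers, which proves b).

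The set $\varphi(V)$ lies on a Euclidean sphere. So the endpoints $\varphi(u),\varphi(u')$ of an edge of its hull are the only maximizers on $\varphi(V)$ of some $\langle\cdot,h\rangle$. Then $[u,u']$ is an edge of $\operatorname{conv}V$, and $\varphi(u),\varphi(u')$ differ by an interchange of two coordinates. q.e.d.

**Definition 2.5.** Let $P$ be finite and let $T_2(y)$ denote $T(y)$ for the Euclidean norm. The polytopes $\operatorname{conv}T_2(y)$, $y\in\mathbb R^n$, are the *Delaunay cells* of $P$. Distinct points $a,b$ are *neighbours* if $T_2(y)=\{a,b\}$ for some $y$.

For small $t>0$, the set $T_2(y+th)$ consists of the maximizers of $\langle\cdot,h\rangle$ on $T_2(y)$. Hence the edges of Delaunay cells are exactly the segments joining neighbours.

Finally, let $f_k(u)$ be the sum of the $k$ largest coordinates of $u$. We say that $u$ is *majorized* by $v$ if $f_k(u)\le f_k(v)$ for all $k$, with equality for $k=n$. By the theorems of Hardy–Littlewood–Pólya and Birkhoff, this holds iff $u=Mv$ for a convex combination $M$ of permutation matrices (cf. Marshall et al. (2011), Chapter 2). An element of a set is *least majorized* if it is majorized by all elements of that set.

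## 3. Distance minimization for finite Pareto sets.

In this section $P$ is finite. We will show that, for a symmetric regular norm, (5) forces every set $T(y)$ with $y\in PD$ to be elementary. The argument examines a counterexample with the least value of $d(y)$. Its first step does not need symmetry.

**Lemma 3.1.** Suppose that the norm is regular, $\|e_1\|=\dots=\|e_n\|$, and (5) holds. Let $y\in PD$, and let $T(y)$ be split into nonempty parts $V_1,V_2$ so that no point of $V_1$ differs from a point of $V_2$ by a transfer. Then arbitrarily near $y$ there is $y'\in PD$ such that $d(y')<d(y)$ and $T(y')$ meets both $V_1$ and $V_2$.

Proof: Translate so that $y=0$, and put $T=T(0)$, $r=d(0)>0$. By (5), $T\subset\Theta$. For $x\in T$ we have

$$\Phi(x-th)=r^2-t\langle g(x),h\rangle+o(t)\qquad(t\downarrow0), \tag{7}$$

uniformly for bounded $h$. Let $S_m$ be the union of the supports of the points of $V_m$.

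Suppose first that $S_1\cap S_2=\emptyset$, and fix $i\in S_1$. We claim that $V_1$ contains a multiple of $e_i$. Otherwise put

$$h=\delta e_i-\sum_{k\in S_1\setminus\{i\}}e_k .$$

For small $\delta>0$, the number $\langle g(x),h\rangle$ is negative on $V_1$ and zero on $V_2$. By (4) and (7), $T(th)\subset V_2$ for small $t>0$. Also $th\in PD$, since $th$ lies below a point of $V_1$ with positive $i$-th coordinate. But $x_i=0<th_i$ for $x\in V_2$, contrary to (5). This proves the claim.

In the same way $V_2$ contains a multiple of some $e_j$ with $j\in S_2$. These two points are nonnegative and have equal norms, so they differ by a transfer. This was excluded.

Thus there are $a\in V_1$ and $b\in V_2$ with $S(a)\cap S(b)\ne\emptyset$. Take any $\varepsilon>0$ so small that $T(h)\subset T$ for $\|h\|<\varepsilon$, and put

$$W=\{h:\ 0<\|h\|<\varepsilon,\ \text{and}\ 0\le h\le a\ \text{or}\ 0\le h\le b\}.$$

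This is a union of two intersecting convex sets, so it is connected. Every $h\in W$ lies in $PD$ and, by monotonicity, satisfies $d(h)<r$.

The two sets $\{h\in W:T(h)\cap V_m\ne\emptyset\}$, $m=1,2$, are closed in $W$ and cover $W$. They are nonempty, because the triangle inequality gives $a\in T(ta)$ and $b\in T(tb)$ for $0<t<1$. Hence they have a common point $y'$. q.e.d.

**Lemma 3.2.** If the norm is symmetric and regular and (5) holds, then $T(y)$ is elementary for every $y\in PD$.

Proof: If $T(y)$ is elementary and $y'$ is close to $y$, then (4) and Prop. 2.3 b), applied to $T(y)-y$, show that $T(y')$ is the vertex set of a face of $\operatorname{conv}T(y)$. So $T(y')$ is elementary too. The points of $PD$ at which the assertion fails therefore form a closed set.

Suppose that this set is nonempty. Since $d$ has compact sublevel sets, it contains a point with the least value of $d$. Translate this point to $0$, and put $T=T(0)\subset\Theta$ and $r=d(0)>0$. Then

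$$T(y')\ \text{is elementary whenever}\ y'\in PD\ \text{and}\ d(y')<r. \tag{8}$$

*Step 1. All points of $T$ are permutations of one vector.* Otherwise let $V_1$ consist of those points of $T$ which are permutations of a fixed one, and let $V_2=T\setminus V_1$. By (6), no transfer joins $V_1$ to $V_2$. Lemma 3.1, (4) and (8) give an elementary set $T(y')\subset T$ which meets both parts. Its graph is connected, so one of its edges is a transfer joining $V_1$ to $V_2$, a contradiction.

By Prop. 2.2, the vectors $g(x)$, $x\in T$, are distinct permutations of one nonnegative vector, and $S(g(x))=S(x)$.

*Step 2. The set $g(T)$ is elementary.* Let $[g(a),g(b)]$ be an edge of its hull, and suppose that $v=g(a)-g(b)$ is not a transfer. Put

$$C=\{h:\ \langle g(a),h\rangle=\langle g(b),h\rangle>\langle g(x),h\rangle\ \text{for all}\ x\in T\setminus\{a,b\}\}.$$

Since $g(T)$ lies on a Euclidean sphere, $C$ is a nonempty, relatively open subset of the hyperplane $v^\perp$. This hyperplane is none of the hyperplanes $h_i=h_j$. We may therefore choose $h\in C$ with pairwise distinct coordinates.

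Let $K=I\setminus(S(a)\cup S(b))$. Two operations keep $h$ in $C$:

- adding a multiple of $\mathbf 1$, because all $g(x)$ have the same coordinate sum;
- decreasing coordinates in $K$, because all $g(x)$ are nonnegative, while $g(a)$ and $g(b)$ vanish on $K$.

*Case (a): $S(a)\ne S(b)$.* Let $\Delta$ be the symmetric difference of these supports, and let $i\in\Delta$ have the largest $h_i$. We may assume that $i\in S(a)\setminus S(b)$. By the two operations we arrange that

$$h_i>0,\qquad h_k<0\quad\text{for } k\in(\Delta\setminus\{i\})\cup K .$$

Replace $h$ by $h-\eta v$ with a small $\eta>0$. These signs persist, and $b$ becomes the only maximizer of $\langle g(\cdot),h\rangle$ on $T$. By (4) and (7), $T(th)=\{b\}$ for small $t>0$. Since $h$ is negative outside $S(a)$, we also have $th\le a$, so $th\in PD$. But $b_i=0<th_i$, which contradicts (5).

*Case (b): $S(a)=S(b)$.* Now arrange that $h$ is positive on $S(a)$ and negative on $K$. Choose $\eta>0$ so small that every $h^s=h+sv$ with $|s|\le\eta$ has these signs, and that $\langle g(\cdot),h^s\rangle$ is larger at both $a$ and $b$ than at the other points of $T$. By (4) and (7) there is $t>0$ such that, for all $|s|\le\eta$,

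$$th^s\le a,\qquad d(th^s)<r,\qquad T(th^s)\subset\{a,b\},$$

and moreover $T(th^{\eta})=\{a\}$ and $T(th^{-\eta})=\{b\}$. By continuity, $T(th^s)=\{a,b\}$ for some $s$. By (8), $a-b$ is a transfer. Then $a$ and $b$, and consequently $g(a)$ and $g(b)$, differ by an interchange of two coordinates. So $v$ is a transfer, a contradiction.

*Step 3.* Fix $a\in T$. By Prop. 2.2, the rule $\varphi(g_k(a))=a_k$ defines a strictly increasing function. By Step 1, $\varphi(g(x))=x$ for all $x\in T$. Prop. 2.3 c), applied to $g(T)$, now shows that $T$ is elementary. This contradicts the choice of the point $0$. q.e.d.

We next pass from this local information to a comparison with all points of $P$.

**Lemma 3.3.** Suppose that, for some symmetric regular norm, $T(y)$ is elementary for every $y\in PD$. Then $P-y$ has a least majorized element for every $y\in\mathbb R^n$.

Proof: For $y\in PD$, the vectors $x-y$ with $x\in T(y)$ are permutations of one another by Prop. 2.3 a). So all points of $T(y)$ have the same coordinate sum. By (4) this sum is locally constant on the connected set $PD$. Since $T(x)=\{x\}$ for $x\in P$, the coordinate sum is constant on $P$.

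Now fix $y\in\mathbb R^n$. Choose $s\ge0$ so that $y-s\mathbf 1$ lies below every point of $P$, and take $x^*\in T(y-s\mathbf 1)$. For $q\in P$ consider the segment

$$y_\tau=q-s\mathbf 1+\tau(y-q),\qquad 0\le\tau\le1 .$$

It lies below $q$, hence in $PD$. For each $x\in P$, the vector $q-y_0=s\mathbf 1$ is the average of the permutations of $x-y_0$. Thus $q\in T(y_0)$.

Fix $k$ and put

$$\psi(\tau)=f_k(x-y_\tau)-\tau f_k(q-y),\qquad x\in T(y_\tau).$$

The value does not depend on the choice of $x\in T(y_\tau)$. For a fixed $x$ the right-hand side is nonincreasing in $\tau$, because $f_k$ is sublinear and

$$x-y_{\tau'}=x-y_\tau+(\tau'-\tau)(q-y).$$

By (4), each $\tau$ has a neighbourhood in which every $\tau'$ shares a nearest point with $\tau$. Hence $\psi$ is continuous and nonincreasing at each point, so $\psi(1)\le\psi(0)$. This reads

$$f_k(x^*-y)+ks-f_k(q-y)\le ks .$$

As $k$ and $q$ were arbitrary, $x^*-y$ is least majorized in $P-y$. q.e.d.

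We can now prove the main result.

**Theorem 3.1.** Let $P\subset\mathbb R^n$ be a finite Pareto set and let $\|\cdot\|$ be a symmetric regular norm. The following conditions are equivalent:

a) $P$ is reliable for $\|\cdot\|$;

b) condition (5) holds for $\|\cdot\|$;

c) any two neighbours in $P$ differ by a transfer;

d) every Delaunay cell of $P$ is a translate of a flag matroid polytope;

e) $P-y$ has a least majorized element for every $y\in\mathbb R^n$;

f) $P$ is reliable for every symmetric monotone norm.

Under these conditions the coordinate sum is constant on $P$, and for each $y\in\mathbb R^n$ the set $T(y)$ is the same for all symmetric regular norms.

Proof: Prop. 2.1 gives a) ⇒ b). Lemmas 3.2 and 3.3 give b) ⇒ e), and f) ⇒ a) is clear.

To prove e) ⇒ f), let $y\le b\in P$ and let $x-y$ be least majorized in $P-y$. It is majorized by $b-y\ge0$, so $x-y\ge0$. Take $z\in(P+\Theta)\setminus P$ and $q\in P$ with $q\le z$. Write $x-y=M(q-y)$, where $M$ is a convex combination of permutation matrices. Then $x-y\le M|z-y|$, and the right-hand side has a strictly larger coordinate sum. For any symmetric monotone norm it follows that

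$$\|x-y\|<\big\|M|z-y|\big\|\le\|z-y\| .$$

So $z$ is not a nearest point. Thus a), b), e) and f) are equivalent.

Condition c) says that all sets $T_2(y)$ are elementary. By Prop. 2.3 a) it is equivalent to d), and by Lemma 3.3 it implies e).

Conversely, assume e) and f). By Prop. 2.1 and Lemma 3.2, $T_2(y)$ is elementary for $y\in PD$. By e) the coordinate sum is constant on $P$, so $T_2(y)=T_2(y-s\mathbf 1)$ for all $y$ and $s$. Taking $s$ large we obtain c).

Finally, let $x-y$ be least majorized and let $q\in P$. For a symmetric regular norm, strict convexity gives $\|x-y\|<\|q-y\|$ unless $q-y$ is a permutation of $x-y$. Hence $T(y)-y$ is the set of least majorized elements of $P-y$. q.e.d.

**Remark 3.1.** Condition c) is unchanged when $P$ is replaced by $-P$. So, for these norms, a finite set is reliable for minimization iff it is reliable for maximization. For $n=2$ the condition means that $P$ lies on a line $x_1+x_2=\text{const}$.

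**Example 3.1.** The set of all permutations of any real vector is reliable for every symmetric monotone norm, since its Delaunay cells are the faces of a permutohedron. This includes the six permutations of $(0,1,2)$, an integer set with a hole at $(1,1,1)$.

The same holds, for any finite $Z\subset(0,\infty)$, for

$$P=\{(t,0,-t),\ (0,t,-t):\ t\in Z\}.$$

Indeed, suppose that $T_2(y)$ contains $(s,0,-s)$ and $(0,t,-t)$ with $s\ne t$. Comparison with their mirror images in the plane $x_1=x_2$ gives $y_1=y_2$. So $T_2(y)$ has at least four elements, and c) holds. Reliable sets therefore need not lie in a lattice.

### 3.1. Other norms.

For norms which are not symmetric the following necessary conditions remain. The normalization of the unit vectors can always be achieved by a change of units.

**Theorem 3.2.** Suppose that a finite set $P$ is reliable for a regular norm with $\|e_1\|=\dots=\|e_n\|$. Then any two points of $P$ are joined within $P$ by a chain of transfers, and $P$ is elementary.

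Proof: Condition (5) holds by Prop. 2.1. Suppose that $P$ splits into two nonempty parts with no transfer between them. Since $PD$ is connected, the closed set of those $y\in PD$ for which $T(y)$ meets both parts is nonempty. A point of this set with the least $d(y)$ contradicts Lemma 3.1. This proves the first assertion. In particular, the coordinate sum is constant on $P$.

Now let $[a,b]$ be an edge of $\operatorname{conv}P$ such that $a-b$ is not a transfer. As in Lemma 3.2, there is $h$ with distinct coordinates such that $\langle h,\cdot\rangle$ is minimized over $\operatorname{conv}P$ exactly on this edge. Among the indices at which $a$ and $b$ differ, let $i$ have the least $h_i$, and assume that $a_i<b_i$.

Add to $h$ a small positive multiple of $b-a$, and then a multiple of $\mathbf 1$. We can thus arrange that $a$ is the only minimizer, that $h_i=0$, and that $a_k=b_k$ whenever $h_k<0$.

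Put $w=h\vee0$, $u=g^{-1}(w)\geq 0$, and $y^t=b-tu\in PD$ for $t>0$. If $x\in P$ and $x\ge y^t$, then $x_k\ge b_k$ whenever $h_k\le0$. Every $x\in P$ with the latter property differs from $a$ and satisfies

$$\langle w,x-a\rangle\ge\langle h,x-a\rangle>0 .$$

By homogeneity,

$$\Phi(x-y^t)-\Phi(a-y^t)=t\langle w,x-a\rangle+o(t)\qquad(t\to\infty).$$

So for large $t$ no point of $P\cap(y^t+\Theta)$ is nearest to $y^t$. This contradicts (5). q.e.d.

In particular, suppose that $P$ has at least two points and any two of them differ in at least three criteria. Then $P$ is reliable for no regular norm.

A finite set $P\subset\mathbb Z^n$ is called *M-convex* if, whenever $x,b\in P$ and $x_i<b_i$, there is $j$ with $x_j>b_j$ and $x+e_i-e_j\in P$. It is known that these are exactly the elementary sets satisfying $P=\mathbb Z^n\cap\operatorname{conv}P$ (cf. Murota (2003), Chapter 4, and Fujishige (2005), Thm. 17.1). The M-convex subsets of $\{0,1\}^n$ are the sets of bases of matroids.

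**Corollary 3.1.** A finite Pareto set with $P=\mathbb Z^n\cap\operatorname{conv}P$ is reliable for some regular norm with $\|e_1\|=\dots=\|e_n\|$ iff it is M-convex. A Pareto set $P\subset\{0,1\}^n$ is reliable for some regular norm iff it is the set of bases of a matroid. In both cases $P$ is then reliable for all symmetric monotone norms.

Proof: Necessity follows from Thm. 3.2. In the 0-1 case we apply it after a change of units. It shows that the endpoints of each edge differ in exactly two coordinates, in opposite directions, hence by a transfer.

Conversely, let $P$ be M-convex, $y\le b\in P$, $x\in P$ and $x_i<y_i$. There is $j$ with $x+e_i-e_j\in P$ and $x_j-y_j\ge x_j-b_j\ge1$. By (6), $x+e_i-e_j$ is strictly nearer to $y$ than $x$ in the Euclidean norm. Thus (5) holds, and Thm. 3.1 applies. q.e.d.

The exponent $p=1$ behaves differently.

**Proposition 3.1.** A finite Pareto set is reliable for $\ell_1$ iff the coordinate sum is constant on it.

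Proof: Under (5) we have $\sum x_k=d(y)+\sum y_k$ for $y\in PD$ and $x\in T(y)$. So the sum is constant on each $T(y)$ and, as in Lemma 3.3, on $P$. Conversely, let the sum be constant, $y\le b\in P$ and $z\in(P+\Theta)\setminus P$. Then

$$\|z-y\|_1\ge\sum(z_k-y_k)>\|b-y\|_1 .$$

q.e.d.

Thus $\{(1,1,0,0),(0,0,1,1)\}$ is reliable for $\ell_1$ but for no regular norm. Regularity cannot be omitted from Thm. 3.1.

### 3.2. Verification of reliability.

**Corollary 3.2.** Let a finite set $P$ be reliable for a symmetric regular norm. If $y\in\mathbb R^n$ and $x\in P\setminus T(y)$, then some point of $P$ which differs from $x$ by a transfer is strictly nearer to $y$.

Proof: By Thm. 3.1, $y$ lies outside the $n$-dimensional polyhedron $\{y':x\in T_2(y')\}$. Its facets lie in the bisectors between $x$ and its neighbours, so some neighbour is nearer to $y$ in the Euclidean norm. It differs from $x$ by a transfer, and by (6) it is also nearer in the given norm. q.e.d.

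A dialogue which trades only two criteria at a time therefore always reaches a global compromise solution on such a set.

**Corollary 3.3.** Given a finite Pareto set as a list of rational vectors, one can decide in polynomial time whether it is reliable for some weighted $\ell_p$ norm with $1<p<\infty$, and find such a norm if one exists.

Proof: Write the norm as $\|D\,\cdot\|_p$, where $D=\operatorname{diag}(\delta)$ has positive diagonal. Reliability means that $DP$ satisfies condition c) of Thm. 3.1. This does not depend on $p$, and it requires

$$\langle\delta,a-b\rangle=0\quad\text{for all } a,b\in P. \tag{9}$$

We claim that if one positive solution $\delta$ of (9) gives reliability, then so does any other, $\delta'$. Let $y\in PD$, $x\in P$ and $x\not\ge y$. By (5) and Cor. 3.2, some $x'\in P$, differing from $x$ in exactly two coordinates $i,j$, is nearer to $y$ in $\|D\,\cdot\|_2$. By (9), $\delta_i/\delta_j=\delta'_i/\delta'_j$, so $x'$ is also nearer in $\|D'\cdot\|_2$. Hence (5) holds for the latter norm, and Thm. 3.1 proves the claim.

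The procedure is therefore as follows.

*Step 1.* Find a positive solution $\delta$ of (9). If there is none, the answer is negative.

*Step 2.* For each pair of distinct $a,b\in DP$ not differing by a transfer, test whether some $y$ satisfies

$$\|a-y\|_2^2=\|b-y\|_2^2<\|x-y\|_2^2\quad\text{for all } x\in DP\setminus\{a,b\}.$$

The answer is positive iff all these systems are infeasible.

The quadratic terms in $y$ cancel, so both steps reduce to linear programming. q.e.d.

## 4. Strictly dominating points and compact Pareto sets.

We now drop finiteness. The equality $SD=PD$ was proved by Skulimowski (1987, Thm. 4.1) for convex bicriteria problems. Applied to $P+\Theta$, it turns out to describe reliability for all weights.

**Theorem 4.1.** Let $P$ be compact and let $\|\cdot\|$ be a monotone norm. The following conditions are equivalent:

a) $P$ is reliable for $\|D\,\cdot\|$, for every diagonal matrix $D$ with positive diagonal;

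b) $P$ is reliable for every monotone norm;

c) $SD(P+\Theta)=PD$;

d) whenever $y\in PD$, $z\in P+\Theta$ and $y\le z$, there is $x\in P$ with $y\le x\le z$.

Proof: For any $y$, the set $(P+\Theta)\cap(y+\Theta)$ is nonempty, closed and bounded below. So each of its points lies above a minimal one. Hence $y\in SD(P+\Theta)$ iff each of its points lies above a point of $P\cap(y+\Theta)$, and this forces $y\in PD$. Thus c) ⇔ d).

Assume d), and let $z\in P+\Theta$ be nearest to $y\in PD$ in a monotone norm. Comparison with $z\vee y$ gives $z\ge y$. Comparison with the point $x$ from d) then gives $z=x\in P$. So d) ⇒ b), and b) ⇒ a) is clear.

Assume a) and take $y,z$ as in d). We may replace $y$ by a maximal element of the compact set $\{y'\in PD:y\le y'\le z\}$. Let $J=\{k:y_k=z_k\}$, and let $D_m$ have entries $m$ on $J$ and $1$ elsewhere.

Let $x^m$ be a point of $P+\Theta$ nearest to $y$ in $\|D_m\cdot\|$. By a) and Prop. 2.1, $x^m\in P$ and $x^m\ge y$. Moreover,

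$$\|D_m(x^m-y)\|\le\|D_m(z-y)\|=\|z-y\|.$$

So a cluster point $x\in P$ of $(x^m)$ satisfies $x\ge y$ and agrees with $y$ on $J$. By maximality, $x\wedge z=y$, so $x$ also agrees with $y$ outside $J$. Thus $y\in P$, which proves d). q.e.d.

Condition d) is a continuous form of the middle basis axiom for matroids and integer polymatroids (cf. Bonin et al. (2022)).

For convex problems a single norm again decides the matter. Let $a_J$ and $P_J$ denote projections on the coordinates in $J$.

**Theorem 4.2.** Suppose that $P$ is compact and $P+\Theta$ is convex. Then the conditions of Thm. 4.1 are also equivalent to each of the following:

e) $P$ is reliable for at least one regular norm;

f) for every partition of $I$ into nonempty sets $J,L$ and every $a\in P$, if $a_J$ is minimal in $P_J$, then $a_L$ is maximal in $P_L$.

The implication d) ⇒ f) holds without convexity.

Proof: d) ⇒ f). Let $a_J$ be minimal, and let $b\in P$ satisfy $b_L\ge a_L$. Apply d) to $z=(a_J,b_L)$ and $y=z\wedge b$. We obtain $x\in P$ with $x_L=b_L$ and $x_J\le a_J$, hence $x_J=a_J$. Then $x\ge a$, so $x=a$ and $b_L=a_L$.

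f) ⇒ e). Let $y\le b\in P$ and let $z$ be the Euclidean projection of $y$ on $P+\Theta$. Put $w=z-y$. Then $z$ minimizes $\langle w,\cdot\rangle$ on $P+\Theta$, so $w\ge0$. Let $J=S(w)$ and $L=I\setminus J$, and choose $a\in P$ with $a\le z$. Then $a_J=z_J$, this vector is minimal in $P_J$, and

$$a_L\le z_L=y_L\le b_L .$$

By f) we have $a_L=b_L$; this is also evident if $J$ or $L$ is empty. Hence $z=a\in P$.

e) ⇒ c). Let $y\in PD$ and $Z=(P+\Theta)\cap(y+\Theta)$. We must show that the minimal points of $Z$ belong to $P$. By the theorem of Arrow, Barankin and Blackwell (1953), every minimal point of a closed convex subset of $\mathbb R^n$ is a limit of minimizers of linear functions with strictly positive coefficients. Since $P$ is closed, it suffices to consider a minimizer $z$ on $Z$ of such a function $\langle c,\cdot\rangle$.

The interiors of $P+\Theta$ and $y+\Theta$ meet, so their normal cones add (Rockafellar (1970), Cor. 23.8.1). Thus $c=w+\mu$, where $z$ minimizes $\langle w,\cdot\rangle$ on $P+\Theta$ and $\langle\mu,\cdot\rangle$ on $y+\Theta$. It follows that $w\ge0$, and that $w_k=c_k>0$ whenever $z_k>y_k$.

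For the norm in e), put $u=g^{-1}(w)$. It has the same signs as $w$, so $y'=z-tu\le y$ for large $t$, and $y'\in PD$. The gradient of $\Phi(\cdot-y')$ at $z$ equals $tw$. Hence $z$ is nearest to $y'$ in $P+\Theta$, and reliability gives $z\in P$. q.e.d.

Condition f) says that what is best for a group of criteria must be worst for the remaining ones. For $n=2$ every Pareto set has this property, which explains the bicriteria results of Skulimowski (1987). For $n\ge3$ it is a strong restriction.

**Example 4.1.** Let $X=\{x:\langle x,Q^{-1}x\rangle\le1\}$, where $Q$ is symmetric positive definite and $n\ge3$. The Pareto points are

$$-Qw/\langle w,Qw\rangle^{1/2},\qquad w\in\Theta\setminus\{0\}.$$

Such a point has a minimal projection on $J$ iff $S(w)\subset J$. For $L=\{k\}$, condition f) requires that $(Qw)_k=\kappa\langle w,Qw\rangle^{1/2}$, with a constant $\kappa$, on the face $w_k=0$ of $\Theta$. This face has dimension at least two, so the right-hand side is linear only if $\kappa=0$. Hence $Q$ must be diagonal. Conversely, for diagonal $Q$ we have $P\subset-\Theta$ and $a_L=0$ in f), so f) holds.

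Thus, for any given regular norm, an ellipsoid in dimension at least three has a reliable Pareto set iff its axes are parallel to the coordinate axes.

**Corollary 4.1.** Under the conditions of Thm. 4.1, a lexicographic minimum in which the $k$-th criterion comes last attains the nadir value $\max\{x_k:x\in P\}$.

Proof: Apply f) with $L=\{k\}$. q.e.d.

For general problems with more than two criteria, lexicographic minima do not determine the nadir point (cf. Ehrgott and Tenfelde-Podehl (2003)).

## 5. Final remarks.

Theorems 3.1, 4.1 and 4.2 give necessary and sufficient conditions under which a decision support system may accept every partly dominating reference point and minimize the distance without auxiliary constraints. For a finite list of alternatives, Cor. 3.3 either supplies suitable weights or shows that none exist for $1<p<\infty$. In the first case, after the corresponding change of units, the decision-maker need not choose an exponent.

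These results concern the natural order and a guarantee valid for every dominated part of $X$. A particular attainable set may behave well even if its Pareto set is unreliable.

Two questions remain open. We do not know whether reliability of a finite set for a non-symmetric regular norm implies condition c) of Thm. 3.1 after a change of units; Cor. 3.1 settles this for 0-1 sets. We also have no description of reliability for a single norm when $P$ is infinite and $P+\Theta$ is not convex, as happens in mixed-integer problems.
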